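# A Square-Root Memory Threshold for Improving on Chernoff Policies in Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Moldovan and Abbeel argued, by appeal to the central limit theorem, that over a long horizon their Chernoff policies approximately minimize mean plus scaled standard deviation. We determine how far this holds. Fix a risk level and a finite communicating Markov decision process with bounded, time-homogeneous costs. Assume that the least asymptotic variance at the optimal average cost is positive, and that acting uniformly at random is not average-optimal. At horizon $h$, the best policy with $w$ memory states improves on the Chernoff policy by

$$\sqrt h\,\exp\!\big(-\Theta(1+h^{1/4}/\sqrt w)\big)+O(1).$$

An improvement of order $\sqrt h$ is therefore possible exactly when $w=\Omega(\sqrt h)$. Policies with $o(\sqrt h)$ memory states also cannot improve any fixed percentile above the median at this order. The main tool is a tail bound for what a finite memory can retain about a martingale. An explicit automaton shows that this bound is tight up to a constant factor.

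## 1 Introduction

A risk-averse player usually benefits from knowing how much has been lost so far. The Chernoff functional of Moldovan and Abbeel [1], also known as entropic value at risk [2], is an exception: it has optimal policies that look only at the state and the time. One argument for using it is that, on Gaussian costs, it equals the mean plus a multiple of the standard deviation. Section 3 of [1] suggests that ergodicity extends this connection to long horizons.

That argument leaves a gap, because a policy can make the total cost far from Gaussian. Suppose that at each of $h$ steps a player pays a fair random $\pm1$ and may also waste one extra unit. The Chernoff policy never wastes anything. A player who tracks the running total can waste money after a lucky start, and the reduction in standard deviation outweighs the increase in mean. Mannor and Tsitsiklis [3] pointed out this kind of behavior for mean–variance objectives. We ask how much a player must remember to profit from it.

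Later work on the Chernoff functional has developed algorithms for it [4] and has used exponential utility policies as proxies for tail objectives [5]. The experiments in [5] show that history-dependent policies can do considerably better than these proxies. Minimizing asymptotic variance among average-optimal policies goes back to Mandl [6], and Gaussian approximations for stationary policies are studied in [7]. Non-Gaussian limits under unrestricted memory appear in [8]. We determine the trade-off between these extremes, up to the constants in the exponent.

The closest technical work concerns the coin problem in streaming computation. Braverman, Garg and Woodruff [9] showed that computing the majority of $n$ fair coins with large constant probability takes $n^{\Omega(1)}$ states. They study the conditional mean of the sum given the memory, as we do. Braverman, Garg and Zamir [10] showed that bias $n^{-1/3}$ separates logarithmically many states from polynomially many. The exponent $1/3$ is theirs, as is the idea of composing votes without storing a stack. Our application needs the correct power of the number of states, the correct dependence on the probability of a rare event, and increments whose law depends on the state. We know of no earlier bound with all three features. Theorem 3 provides one.

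## 2 Background and Notation

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, and a fixed starting state. Action $a$ in state $s$ produces a bounded random cost $G$ and a next state $S'$, whose joint law does not depend on time. The MDP is *communicating*: every state can be reached from every other under some policy. This includes ergodic MDPs. The total cost is $J=\sum_{t<h}G_t$.

A policy has *$w$ memory states* if it keeps a variable $W_t\in\{1,\dots,w\}$, with $W_0$ fixed, such that:

- the law of the action $A_t$ depends only on $(t,S_t,W_t)$;
- the law of $W_{t+1}$ depends only on $(t,S_t,W_t,A_t,G_t,S_{t+1})$.

The clock and fresh randomness are free. Markov policies are the case $w=1$.

Fix $\delta\in(0,1)$ and let $c=\sqrt{2\log(1/\delta)}$. The two objectives are

$$C^\delta_\pi=\inf_{\theta>0}\Big(\theta\log E_\pi e^{J/\theta}+\theta c^2/2\Big),\qquad R_\pi=E_\pi J+c\,\mathrm{Std}_\pi J .$$

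They coincide when $J$ is Gaussian [1, Theorem 1(iv)]. For each $\theta$, a deterministic Markov policy minimizes $Ee^{J/\theta}$ over all policies [11], so the same is true of $C^\delta$. We call any deterministic Markov minimizer of $C^\delta$ a *Chernoff policy*. Let $R_h(w)$ be the infimum of $R_\pi$ over policies with $w$ memory states. Implicit constants may depend on the MDP and $\delta$, but not on $h$, $w$ or the policy.

We use the average-cost optimality equation [12, Chapters 8–9]. In a communicating MDP, for any function $k(s,a)$, there is a function $u$ such that

$$\min_a\{k(s,a)+E[u(S')\mid s,a]\}=u(s)+\min_\mu \mu(k)\quad\text{for all }s.$$

Here $\mu$ ranges over the polytope of stationary state–action distributions, and $\mu(k)$ is the mean of $k$ under $\mu$.

Applying this to the mean cost gives the optimal average cost $g$ and a function $b$ with

$$\Delta(s,a):=E[G+b(S')\mid s,a]-b(s)-g\ge0 .$$

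Define

$$X_{t+1}=G_t+b(S_{t+1})-b(S_t)-g-\Delta(S_t,A_t),\qquad M_n=\sum_{t=1}^nX_t,\qquad D_n=\sum_{t<n}\Delta(S_t,A_t).$$

Under every policy, $M$ is a martingale with increments bounded by a constant $B$, and

$$J=gh+M_h+D_h+O(1).\tag{1}$$

Let $v(s,a)$ be the conditional variance of the increment $X$. The least asymptotic variance at the optimal average cost is

$$\sigma^2=\min\{\mu(v):\mu(\Delta)=0\}.$$

Since the polytope has finitely many vertices, we can fix $\lambda\ge1$ with $\min_\mu\mu(v+(\lambda-1)\Delta)=\sigma^2$. The same equality then holds with $\lambda$ in place of $\lambda-1$. The optimality equation gives a function $b'$ with

$$\Gamma(s,a):=v(s,a)+\lambda\Delta(s,a)+E[b'(S')\mid s,a]-b'(s)-\sigma^2\ge0,$$

and a deterministic stationary policy $\pi^\circ$ on which $\Gamma=0$. Summing over time, for every policy and starting state,

$$EM_n^2+\lambda ED_n=\sigma^2n+E\sum_{t<n}\Gamma(S_t,A_t)+O(1).\tag{2}$$

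The same argument gives $EM_n^2+(\lambda-1)ED_n\ge\sigma^2n-O(1)$. Subtracting shows that $ED_n=O(1)$ under $\pi^\circ$, so $\Delta$ vanishes on the recurrent states of $\pi^\circ$. The time spent in its transient states has a geometric tail. Hence, from every starting state,

$$E_{\pi^\circ}D_n^2=O(1),\qquad E_{\pi^\circ}M_n^2=\sigma^2n+O(1).\tag{3}$$

## 3 Chernoff Policies Against Policies with Memory

**Theorem 1.** *Fix an MDP as in Section 2 with $\sigma>0$, and fix $\delta\in(0,1)$. There is a constant $\kappa\ge1$ such that the following hold for all large $h$ and all $w\ge1$, with $r=\sqrt h/w$.*

*(i) Under every Chernoff policy $\pi$, both $C^\delta_\pi$ and $R_\pi$ equal $gh+c\sigma\sqrt h+O(1)$.*

*(ii) $R_h(w)\ge gh+c\sigma\sqrt h-\kappa\sqrt h\,e^{-\sqrt r/\kappa}-\kappa$.*

*(iii) If uniformly random actions have average cost greater than $g$, then*

$$R_h(w)\le gh+c\sigma\sqrt h-\kappa^{-1}\sqrt h\,e^{-\kappa\sqrt r}+\kappa .$$

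Parts (i) and (ii) are proved in the appendix, and part (iii) in Section 5. The idea is that wasting cost pays only when the memory indicates that $M_t$ is below zero by order $\sqrt h$. The largest probability with which $w$ states can give such an indication is $e^{-\Theta(1+\sqrt r)}$.

With $w=1$, the theorem justifies the argument of [1]: Chernoff policies minimize mean plus scaled standard deviation among Markov policies, up to an error that does not grow with the horizon. The error stays bounded against all policies with at most $\sqrt h/(\kappa\log h)^2$ memory states. Under the assumption of (iii), it is $o(\sqrt h)$ if and only if $w=o(\sqrt h)$.

The same threshold appears for percentiles. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix an MDP as in Section 2 with $\sigma>0$, and fix $x>0$.*

*(i) Under Chernoff policies at any fixed $\delta\in(0,1)$, $P(J>gh+x\sigma\sqrt h)\to1-\Phi(x)$.*

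*(ii) Under any sequence of policies with $o(\sqrt h)$ memory states, the lower limit of this probability is at least $1-\Phi(x)$.*

*(iii) There is a one-state MDP in which policies with $O(\sqrt h)$ memory states achieve a strictly smaller limit.*

Again, parts (i) and (ii) are proved in the appendix and part (iii) in Section 5.

## 4 A Tail Bound for Finite Memory

If a martingale has $n$ increments bounded by one, its conditional mean on an event of probability $p$ is at most $\sqrt{2n\log(1/p)}$. In the Chernoff proof, the logarithm of $Ee^{M_t/\theta}$ grows by at most $1/(2\theta^2)$ per step. We use a related potential that grows at the same rate, but in each step only on a set of values of $\theta$ of measure at most $2w$.

**Theorem 3.** *Let $Z_0$ be constant and let each $Z_t$ take at most $w$ values. Suppose the conditional law of $(Z_{t+1},X_{t+1})$ given the past depends only on $(t,Z_t)$, with $|X_{t+1}|\le B$ and $E[X_{t+1}\mid Z_t]=0$. Let $M_n=X_1+\dots+X_n$. If an event $F$ is determined by $Z_n$ and has probability $p>0$, then*

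$$\big|E[M_n\mid F]\big|\le B\big(6nw\log^2(1/p)\big)^{1/3}.$$

*Proof.* By scaling and symmetry, assume $B=1$ and $y:=E[M_n\mid F]>0$. Then $p<1$. Put

$$Y_t=E[M_t\mid Z_t],\qquad U_t(x)=E(Y_t-x)^+ .$$

Given $Z_t$, the variable $M_t$ is independent of $(Z_{t+1},X_{t+1})$. Therefore $Y_{t+1}=E[Y_t+X_{t+1}\mid Z_{t+1}]$. Apply Jensen's inequality, and then bound a convex function on $[-1,1]$ by its chord, to obtain

$$U_{t+1}(x)\le\bar U_t(x):=\tfrac12\big(U_t(x-1)+U_t(x+1)\big).$$

For $\theta>0$, define

$$\psi_t(\theta)=\log\max_x\ \frac e\theta\,e^{x/\theta}U_t(x).$$

Define $\bar\psi_t$ from $\bar U_t$ in the same way. The functions being maximized are continuous, somewhere positive, and vanish at $\pm\infty$, so the maxima exist. We have $\psi_0=0$ and $\psi_{t+1}\le\bar\psi_t$. Fix $t$, and for each $\theta$ choose a maximizer $x_\theta$ in the definition of $\bar\psi_t(\theta)$. We make three observations.

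(a) Shifting $x$ by $\pm1$ gives

$$\bar\psi_t(\theta)\le\psi_t(\theta)+\log\cosh(1/\theta)\le\psi_t(\theta)+\frac1{2\theta^2}.$$

(b) If no value of $Y_t$ lies within distance one of $x_\theta$, then $U_t$ is affine on $[x_\theta-1,x_\theta+1]$. Thus $\bar U_t(x_\theta)=U_t(x_\theta)$, and $\bar\psi_t(\theta)\le\psi_t(\theta)$.

(c) If $\theta'<\theta$, then $d:=x_{\theta'}-x_\theta\ge\theta-\theta'$.

To prove (c), note that maximality gives

$$\bar U_t(x)\le\bar U_t(x_\theta)\,e^{-(x-x_\theta)/\theta}\quad\text{for all }x,$$

with equality at $x_\theta$. Any supporting line of the convex function $\bar U_t$ at $x_\theta$ is therefore tangent to this exponential, and has slope $-\bar U_t(x_\theta)/\theta$. In particular, $d\ne0$. Let $q=\bar U_t(x_{\theta'})/\bar U_t(x_\theta)$. The exponential bounds for $\theta'$ and $\theta$ give $e^{-d/\theta'}\le q\le e^{-d/\theta}$, so $d>0$. The two supporting lines give $q\ge1-d/\theta$ and $1/q\ge1+d/\theta'$. Hence

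$$1\ge\Big(1-\frac d\theta\Big)\Big(1+\frac d{\theta'}\Big)=1+\frac{d(\theta-\theta'-d)}{\theta\theta'},$$

which proves (c).

By (c), the parameters $\theta$ for which $x_\theta$ is within distance one of a given point form a set of diameter at most two. Since $Y_t$ takes at most $w$ values, (b) shows that $\{\theta:\psi_{t+1}(\theta)>\psi_t(\theta)\}$ has measure at most $2w$. By (a),

$$\int_0^\infty\theta^2(\psi_{t+1}-\psi_t)^+\,d\theta\le w,\qquad\text{and so}\qquad\int_0^\infty\theta^2\psi_n^+\,d\theta\le nw .$$

Finally, $U_n(x)\ge p(y-x)$. Taking $x=y-\theta$ gives $\psi_n(\theta)\ge y/\theta-L$, where $L=\log(1/p)$. Therefore

$$nw\ge\int_0^{y/L}(y\theta-L\theta^2)\,d\theta=\frac{y^3}{6L^2}.\qquad\square$$

For example, a randomized streaming algorithm whose $\pm1$ output has covariance $\eta\sqrt n$ with the sum of $n$ fair signs needs $\Omega(\eta^3\sqrt n)$ states.

## 5 Matching Examples

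### 5.1 An automaton that stores information in the clock

**Lemma 4.** *Let $m,K,k$ be positive integers, with $m$ and $K$ odd. There is a time-dependent automaton with $2m+2K+3$ states that reads at most $2kK^3m^2$ independent fair signs $\xi_j$, accepts with probability $2^{-k}$, and satisfies*

$$E\Big[\sum_j\xi_j\,\Big|\,\text{accept}\Big]\ge kKm/4 .$$

*Moreover, $P(\text{accept}\mid\xi_1,\dots,\xi_j)$ is nondecreasing in $\xi_j$.*

*Proof.* An *$m$-vote* adds $m^2$ fair signs, freezing the sum if it reaches $\pm m$. It outputs the sign of the final sum $V$, which is nonzero because $m$ is odd. The output is a fair sign and is nondecreasing in each input.

Let $\tau$ be the number of signs added. Optional stopping gives $EV^2=E\tau$. Also $EV^2\ge m^2P(\text{frozen})$ and $E\tau\ge m^2P(\text{not frozen})$. Hence $EV^2\ge m^2/2$, and

$$\mu_m:=E|V|\ge EV^2/m\ge m/2.$$

By symmetry, the conditional mean of the sum of all $m^2$ inputs, given the output, is $\mu_m$ times the output.

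A *stage* is a $K$-vote whose inputs are outputs of $m$-votes. It has rounds $i=0,\dots,K^2-1$. Each round has $2K-1$ slots of $m^2$ signs, labelled $-K+1,\dots,K-1$. If the outer sum is unfrozen and has value $j$, the automaton waits for slot $j$, runs an $m$-vote there, and adds the output to $j$. It ignores all other slots.

During slot $j$ the automaton stores only the inner sum, because the clock determines $j$. An unfrozen outer sum has the parity of $i$ before its update in round $i$ and the opposite parity afterwards. So the automaton also knows whether it has already voted in this round.

Run $k$ stages and accept if all of them output $+1$. This needs $2K+1$ outer states, $2m+1$ inner states and one rejecting state.

Condition on the outputs of the inner votes that were run in a stage. This determines which slots were used and places no constraint on the others. The conditional mean of the sum of all signs in the stage is thus $\mu_m$ times the final outer sum. Each successful stage therefore contributes $\mu_m\mu_K\ge mK/4$. Monotonicity follows because both votes are monotone and later inner votes use fresh signs. $\square$

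When $K\le m$, the automaton has at most $7m$ states, and Theorem 3 bounds the conditional mean by $3.5\,kKm$. So Theorem 3 is tight within a factor of 14 on this three-parameter family.

### 5.2 Improving mean plus standard deviation

*Proof of Theorem 1(iii).* If $w<h^{1/4}$, the claimed improvement is $o(1)$, and $\pi^\circ$ suffices by (1) and (3). Assume $w\ge h^{1/4}$.

**Extracting signs.** Follow $\pi^\circ$ and divide time into frames of a constant length $\ell$. By (3), we can choose $\ell$ so that the increment $N_j$ of $M$ over frame $j$ has conditional second moment at least one.

At step $i$ of a frame, with probability $1/i$, overwrite a stored bit with a random sign of mean $-X/B$, where $X$ is the increment just observed. Given the trajectory and the earlier signs, the bit $\xi_j$ at the end of the frame has mean $-N_j/(\ell B)$. So, conditionally on everything before the frame, $\xi_j$ is fair and $N_j\xi_j$ has mean at most $-1/(\ell B)$.

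Feed these signs to the automaton of Lemma 4. Let $F$ be the event that it accepts, and let $p=2^{-k}$. In frame $j$, the conditional probability of $F$ changes by $I_j\xi_j$, where $I_j\ge0$ depends only on the earlier signs. By orthogonality of martingale increments, at any time $t$ after the automaton finishes,

$$E[M_t1_F]=\sum_jE[I_jN_j\xi_j]\le-\frac1{\ell B}\sum_jEI_j=-\frac1{\ell B}E\Big[1_F\sum_j\xi_j\Big]\le-\frac{p\,kKm}{4\ell B}.\tag{4}$$

**Choosing parameters.** Let $\alpha$ be a large constant, fixed below, such that $\beta:=4\ell B\alpha\ge1$. Choose:

- $m$ as the largest odd integer at most $\min\{w/14,\ \sqrt h/(8\ell\beta)\}$, and put $x=\sqrt h/m$;
- $K$ as the largest odd integer at most $\sqrt{x/(8\ell\beta)}$;
- $k=\lceil\beta x/K\rceil\le2\beta x/K$.

For large $h$ we have $1\le K\le m$. Including the stored bit, the policy uses at most $14m\le w$ states. The automaton finishes within $2\ell kK^3m^2\le h/2$ steps. Also $k=O(\sqrt x)=O(1+\sqrt r)$, and (4) gives

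$$E[M_t1_F]\le-\alpha p\sqrt h .$$

**Wasting cost.** On $F$, act uniformly at random during the last $T=\lfloor\sqrt h\rfloor$ steps. Otherwise continue with $\pi^\circ$. Let $D'$ be the part of $D_h$ accumulated while acting at random. Then $0\le D'\le\Delta_{\max}\sqrt h\,1_F$, and $D_h-D'$ has bounded second moment by (3).

Uniformly random actions give an irreducible chain with average cost $g+\gamma$, where $\gamma>0$ by assumption. The conditional mean of $D'$ at time $h-T$ is thus $1_F(\gamma T+O(1))$. Since $E|M_{h-T}|=O(\sqrt h)$,

$$E[M_{h-T}D']\le-\gamma\alpha ph+O(\sqrt h).$$

We also have

$$E[(M_h-M_{h-T})D']\le B\Delta_{\max}ph,\qquad ED'^2\le\Delta_{\max}^2ph,\qquad EM_h^2\le\sigma^2h+O(\sqrt h).$$

Let $C_0=2B\Delta_{\max}+\Delta_{\max}^2$, which does not depend on $\alpha$. Then

$$E(M_h+D')^2\le\sigma^2h-(2\gamma\alpha-C_0)ph+O(\sqrt h).$$

By (1) and concavity of the square root,

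$$R_\pi\le gh+c\sigma\sqrt h-\Big(\frac{c(2\gamma\alpha-C_0)}{2\sigma}-\Delta_{\max}\Big)p\sqrt h+O(1).$$

Choose $\alpha$ so that the bracket is at least one. Since $p\ge e^{-O(1+\sqrt r)}$, the claim follows. $\square$

### 5.3 Improving a percentile

*Proof of Theorem 2(iii).* We use the familiar strategy of raising the variance when behind; see, for example, [8]. Take one state and two actions, with costs uniform on $\{-1,1\}$ and $\{-2,2\}$. Then $g=0$ and $\sigma=1$.

Play the first action for $\lfloor h/2\rfloor$ steps, tracking the total as long as its absolute value is at most $(x+2)\sqrt h$. This takes $O(\sqrt h)$ states. If the total stays in this range and ends above $(x+1)\sqrt h$, use the second action from then on. Otherwise keep the first.

By Donsker's theorem, the probability of switching has a positive limit. Switching at total $u\sqrt h$, with $u\in[x+1,x+2]$, lowers the limiting probability of ending above $x\sqrt h$ from $\Phi(\sqrt2(u-x))$ to $\Phi((u-x)/\sqrt2)$. This decrease is bounded away from zero. $\square$

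## 6 Conclusion

In a fixed communicating MDP with $\sigma>0$, the Gaussian argument for Chernoff policies is valid at order $\sqrt h$ against every policy with $o(\sqrt h)$ memory states. For mean plus standard deviation, it fails with order $\sqrt h$ states whenever the player is able to waste cost. The transition is governed by $h^{1/4}/\sqrt w$. We have not determined the best constant in this exponent, or the corresponding rate for percentiles.

## Appendix

### A Proofs of Theorems 1(i) and 2(i)

**A change of measure.** For small $z=1/\theta>0$, assign to each transition the variable

$$H=z(X+\Delta(s,a))+\tfrac12z^2\big(b'(S')-b'(s)\big).$$

Since all terms are bounded, Taylor expansion gives

$$\log E[e^H\mid s,a]=\tfrac12z^2\sigma^2+z\,d(s,a)+O(z^3),$$

where

$$d:=(1-\lambda z/2)\Delta+z\Gamma/2\ \ge\ (\Delta+z\Gamma)/2 .$$

Let $\tilde P$ and $\tilde E$ refer to the MDP whose one-step laws are reweighted by $e^H/E[e^H\mid s,a]$. Write $d_t=d(S_t,A_t)$, and let $J^n$ be the total cost over $n$ steps. The variables $H$ sum to $z(J^n-gn)+O(z)$. So, for any policy and starting state,

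$$Ee^{z(J^n-gn)}=\exp\big(\tfrac12z^2\sigma^2n+O(z+z^3n)\big)\,\tilde E\exp\Big(z\sum_{t<n}d_t\Big).\tag{5}$$

The last factor is always at least one. Under $\pi^\circ$ it is $1+O(z)$. Indeed, $d$ vanishes on the recurrent states of $\pi^\circ$. The reweighting changes transition probabilities by bounded factors, so the transient time has a geometric tail uniformly in small $z$.

**Locating the parameter.** It follows that $f(\theta):=\min_\pi\theta\log E_\pi e^{J/\theta}$ satisfies, for large $\theta$,

$$f(\theta)=gh+\frac{\sigma^2h}{2\theta}+O(1+h/\theta^2).$$

Let $\theta_*=\sigma\sqrt h/c$. On $[\theta_*/4,4\theta_*]$, the minimum of $f(\theta)+\theta c^2/2$ is $gh+c\sigma\sqrt h+O(1)$. Outside this interval the expression is at least $gh+2c\sigma\sqrt h-O(1)$, because $f$ is nonincreasing and $f\ge gh-O(1)$. This proves the claim about $C^\delta$. It also shows that every Chernoff policy minimizes $Ee^{zJ}$ for some $z=\Theta(h^{-1/2})$.

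**Moments under a Chernoff policy.** Such a policy is optimal for this $z$ from every time and state that it reaches, since otherwise its continuation could be improved. Comparing it with $\pi^\circ$ in (5), and using $e^u\ge1+u$, gives

$$\tilde E\Big[\sum_{t\le j<h}d_j\,\Big|\,S_t\Big]\le C_1\quad\text{for all }t,$$

for a constant $C_1$. Expand the fourth power over ordered times and condition successively, as in Khasminskii's lemma. This gives $\tilde E(\sum_td_t)^4\le24C_1^4$.

Each one-step factor of $dP/d\tilde P$ has conditional $\tilde P$-mean one and equals $1+O(z)$. Hence $\tilde E(dP/d\tilde P)^2\le(1+O(z^2))^h=O(1)$. By Cauchy–Schwarz, $E(\sum_td_t)^2=O(1)$. Thus

$$ED_h^2=O(1),\qquad E\sum_t\Gamma(S_t,A_t)=O(\sqrt h).$$

Now (2) gives $EM_h^2=\sigma^2h+O(\sqrt h)$. By (1), $EJ=gh+O(1)$ and $\mathrm{Std}\,J=\sigma\sqrt h+O(1)$. This proves Theorem 1(i).

By the definition of $\Gamma$, the sum $\sum_tv(S_t,A_t)$ equals $\sigma^2h+\sum_t\Gamma(S_t,A_t)-\lambda D_h+O(1)$ plus a martingale with bounded increments. So $h^{-1}\sum_tv(S_t,A_t)\to\sigma^2$ in probability. For martingales with bounded increments, this implies $M_h/\sqrt h\Rightarrow N(0,\sigma^2)$ [13, Corollary 3.1]. Theorem 2(i) follows from (1). $\square$

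### B Proof of Theorem 1(ii)

Fix a policy with $w$ memory states. Write $M=M_h$, $D=D_h$ and $\bar D=ED$. By (1),

$$R_\pi\ge gh+\bar D+c\,\mathrm{Std}(M+D)-O(1).\tag{6}$$

If $\bar D\ge c\sigma\sqrt h$, we are done. If $r\le\max\{1,c\sigma\}$, the claim follows by taking $\kappa$ large. In the remaining case, put $\rho=r\sqrt h\ge\bar D$.

**Recording the waste in one bit.** Add a flag that is raised at step $t$ with probability $1-e^{-\Delta(S_t,A_t)/\rho}$ and never lowered. It does not affect the policy. Let $F$ be the event that it is up at time $h$. Given the trajectory, $F$ has probability $1-e^{-D/\rho}$, so $p:=P(F)\le\bar D/\rho$.

Apply Theorem 3 to $Z_t=(S_t,W_t,\text{flag})$. It gives

$$|E[M1_F]|\le Qp\log^{2/3}(1/p),\qquad Q=B(12|\mathcal S|hw)^{1/3}=\Theta(\sqrt h\,r^{-1/3}),$$

where the right side is read as zero if $p=0$. Let $y=\sigma\sqrt h/(4ec)$. Either $Q\log^{2/3}(1/p)\le y$, or $p\le e^{-(y/Q)^{3/2}}$. Since $p\log^{2/3}(1/p)\le\sqrt p$, in both cases

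$$|E[M1_F]|\le y\bar D/\rho+Qe^{-(y/Q)^{3/2}/2}.\tag{7}$$

**Bounding the variance.** Let $u=(D-\bar D)/\rho\ge-1$ and $\varphi(u)=u-1+e^{-u}$. On this range, $0\le\varphi(u)\le\min\{u^2,|u|\}$. Considering separately $|M|\le\rho/2$ and $|M|>\rho/2$, we get

$$2\rho|M|\varphi(u)\le(\rho u)^2+M^21_{\{|M|>\rho/2\}}.$$

Since $EM=0$, we also have $E[M(1-e^{-u})]=e^{\bar D/\rho}E[M1_F]$. Therefore

$$\begin{aligned}\mathrm{Var}(M+D)&=EM^2+E(\rho u)^2+2\rho E[M\varphi(u)]+2\rho E[M(1-e^{-u})]\\&\ge EM^2-E\big[M^21_{\{|M|>\rho/2\}}\big]-2e\rho\,|E[M1_F]|.\end{aligned}$$

By (2), $EM^2\ge\sigma^2h-\lambda\bar D-O(1)$. By Azuma's inequality, the truncated second moment is $O(h)e^{-\Omega(r^2)}$. Using (7) and $(y/Q)^{3/2}=\Theta(\sqrt r)$, we obtain

$$\mathrm{Var}(M+D)\ge\sigma^2h-\Big(\lambda+\frac{\sigma\sqrt h}{2c}\Big)\bar D-O(h)e^{-\Omega(\sqrt r)}-O(1).$$

A variance of at least $\sigma^2h-x$, with $x\ge0$, implies a standard deviation of at least $\sigma\sqrt h-x/(\sigma\sqrt h)$. Substitute this in (6). The coefficient of $\bar D$ becomes $\frac12-c\lambda/(\sigma\sqrt h)$, which is nonnegative for large $h$. The remaining terms give the claim. $\square$

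### C Proof of Theorem 2(ii)

Choose $k\to\infty$ with $kw^2/h\to0$, and let $t_i=\lfloor ih/k\rfloor$. Put $Z_t=(S_t,W_t)$, and let $\mathcal G$ be generated by $Z_{t_0},\dots,Z_{t_k}$. Define

$$\xi_i=(M_{t_i}-M_{t_{i-1}})/\sqrt h,\qquad m_i=E[\xi_i\mid\mathcal G],\qquad s^2=\sum_i\mathrm{Var}(\xi_i\mid\mathcal G).$$

By the Markov property, the $\xi_i$ are independent given $\mathcal G$, and $m_i$ depends only on $(Z_{t_{i-1}},Z_{t_i})$. Azuma's inequality gives $\sum_iE|\xi_i|^3=O(k^{-1/2})$ and $\sum_iE\xi_i^4=O(1/k)$. We write $o_P(1)$ for terms that tend to zero in probability.

**The conditional mean vanishes.** Condition on $Z_{t_{i-1}}$ and apply Theorem 3 to the events $\{\pm m_i\ge y\}$. This gives

$$P(|m_i|\ge y)\le2e^{-(y/q)^{3/2}},\qquad q=O\big((hw/k)^{1/3}/\sqrt h\big).$$

The $m_i$ are martingale differences, so

$$E\Big(\sum_im_i\Big)^2=\sum_iEm_i^2=O(kq^2)=O\big((kw^2/h)^{1/3}\big)\to0.$$

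**A small conditional variance forces a large cost.** Conditional independence, the fourth moment bound and the last display give $\sum_i\xi_i^2=s^2+o_P(1)$. Let

$$\zeta_i=\xi_i^2+\lambda(D_{t_i}-D_{t_{i-1}})/h.$$

By (2), the conditional means of the $\zeta_i$, each given the history up to $t_{i-1}$, sum to at least $\sigma^2-O(k/h)$. Also $\sum_iE\zeta_i^2=O(1/k)$. By orthogonality, $\sum_i\zeta_i\ge\sigma^2-o_P(1)$. Hence

$$s^2+\lambda D_h/h\ge\sigma^2-o_P(1).\tag{8}$$

**Combining the two cases.** Fix $\eta\in(0,\sigma^2)$. On the event $\{s^2\ge\sigma^2-\eta\}$, use $J\ge gh+M_h-O(1)$ and apply the Berry–Esseen theorem conditionally on $\mathcal G$. Its error has expectation $O(k^{-1/2})$ for fixed $\eta$. Since $x>0$, on this event

$$P(J>gh+x\sigma\sqrt h\mid\mathcal G)\ge1-\Phi\Big(\frac{x\sigma}{\sqrt{\sigma^2-\eta}}\Big)-o_P(1).$$

On the complementary event, (8) gives $D_h\ge\eta h/(2\lambda)$, except with probability $o(1)$. Since $M_h/h=o_P(1)$, the cost then exceeds the threshold, again except with probability $o(1)$. Taking expectations and letting $\eta\to0$ completes the proof. $\square$
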